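# Trading Adjoint Solves for Direct Solves in Pass-Efficient Low-Rank Matrix Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies rank-$p$ approximation of a matrix $A$ when three resources are limited separately: the number $v\ge2$ of views, the number $K$ of products with $A^*$ (adjoint solves), and the number $S\ge K$ of products with $A$ (direct solves). The singular values of $A$ are assumed to be close to prescribed numbers $\lambda_j$ with a gap after $\lambda_p=1$, and the dimensions are assumed large relative to the budgets. First, we give a variant of subspace iteration that turns one wide direct sketch into a surrogate for $AA^*$ and reuses it in every iteration. Secondly, we prove a lower bound for every adaptive algorithm and every such spectrum. Thirdly, we show that the bounds match when $j^\alpha\lambda_j$ is nonincreasing for $j\ge p$ and some $\alpha>1/2$, and $K/v$ exceeds a constant. The optimal excess Frobenius error is then
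$$\lambda_{\Theta(K)}^{\,v-1}\,(K/S)^{a/2},$$
where $a$ counts the changes from a direct view to an adjoint view. The constants do not depend on $v$, $K$ or $S$. Consequences are given for the choice between a matrix and its transpose, for expensive adjoint solves, and for single-pass methods.

## 1. Introduction

Randomized algorithms for low-rank approximation learn about a matrix by multiplying it and its transpose with blocks of vectors. Their cost is usually summarized by the number of block multiplications, called views, or by the total number of vectors. Neither measure distinguishes a product with the matrix from a product with its transpose. This study keeps the two kinds apart and asks how much accuracy can be bought with the cheaper kind.

### 1.1. Motivation

Bjarkason [2] developed subspace iteration and block Krylov algorithms for any number of views $v\ge2$. The intended input is the Jacobian of a reservoir model. A product with the Jacobian is a direct solve, a product with its transpose is an adjoint solve, and the solves in one view run in parallel. As noted in [2, Sect. 4.2.1], adjoint solves can cost more because of their memory requirements. Other settings with this asymmetry are described in [5, 9].

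The remedy suggested in [2] is to choose the orientation of the input so that, for odd $v$, the extra view is direct. In either orientation, however, the multi-view algorithms of [2] use at most twice as many solves of one kind as of the other. We determine how far the error can be reduced when this balance is given up.

### 1.2. Contributions and outline of the paper

The main result is Theorem 6.1. It assumes a gap at the target rank, regular decay faster than $j^{-1/2}$, large enough dimensions, and $Cv\le K\le S$ for a constant $C$. With $\lambda=\lambda_{\Theta(K)}$ and $\rho=\sqrt{K/S}$, it gives the following optimal errors.

| First view | $v=2$ | $v=3$ | $v=4$ | $v=5$ | general $v$ |
|---|---|---|---|---|---|
| direct | $\lambda\rho$ | $\lambda^2\rho$ | $\lambda^3\rho^2$ | $\lambda^4\rho^2$ | $\lambda^{v-1}\rho^{\lfloor v/2\rfloor}$ |
| adjoint | $\lambda$ | $\lambda^2\rho$ | $\lambda^3\rho$ | $\lambda^4\rho^2$ | $\lambda^{v-1}\rho^{\lfloor (v-1)/2\rfloor}$ |

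The smaller budget decides which singular value sets the rate of convergence. The larger budget supplies a Monte Carlo factor $\rho$. One set of samples earns this factor again at every change from a direct to an adjoint view.

Section 2 sets up the model, and section 3 reviews earlier work. Section 4 presents the algorithm and its error bound. Section 5 gives the lower bound, which needs no decay assumption and allows the solves within a view to depend on one another. Section 6 combines the two bounds and discusses their consequences. The main proofs are in the appendices.

## 2. Preliminaries

All matrices are real, and arithmetic is exact. For $A\in\mathbb R^{n_r\times n_c}$, we write $A^*$ for the transpose, $\sigma_j$ for the singular values, and $[\![A]\!]_p$ for a best rank-$p$ approximation. The columns of $U_p$ are the leading left singular vectors $u_1,\dots,u_p$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|x\|_\Sigma=(x^*\Sigma x)^{1/2}$. The orthogonal projector onto a subspace $L$, or onto the range of a matrix $L$, is $P_L$. As in [2], $\operatorname{orth}$ returns an orthonormal basis of the range and $\operatorname{randn}$ returns a standard Gaussian matrix.

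**Algorithms.** A *view* is a run, possibly empty, of solves of one kind. A $(v,K,S)$-algorithm uses $v\ge2$ views of alternating kinds, with at most $K$ adjoint and $S$ direct solves. It returns a matrix $\hat A$ of rank at most $p$. Each query and the output may be any measurable function of earlier answers and a random seed. Other computation is not counted.

The kind of the first view is fixed in advance. The number of adjoint views that follow a direct view is
$$a=\begin{cases}\lfloor v/2\rfloor&\text{if the first view is direct,}\\ \lfloor (v-1)/2\rfloor&\text{if the first view is adjoint.}\end{cases}$$

**Error.** We use the excess Frobenius error
$$\operatorname{err}(\hat A)=\left(\|A-\hat A\|_F^2-\|A-[\![A]\!]_p\|_F^2\right)^{1/2}.$$
The relative Frobenius error reported in [2] equals $(1+\operatorname{err}(\hat A)^2/\|A-[\![A]\!]_p\|_F^2)^{1/2}-1$.

Put $W=AA^*$ and $g=\sigma_p^2-\sigma_{p+1}^2$. An orthogonal projector $P$ of rank at most $p$ satisfies $\sum_{j>p}\|Pu_j\|^2\le\sum_{j\le p}(1-\|Pu_j\|^2)$. Therefore
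$$\operatorname{tr}(WU_pU_p^*)-\operatorname{tr}(WP)\ge g\,\|(I-P)U_p\|_F^2. \tag{2.1}$$
Since $\|A-\hat A\|_F\ge\|(I-P_{\hat A})A\|_F$, it follows that
$$\operatorname{err}(\hat A)\ge\sqrt g\,\|(I-P_{\hat A})U_p\|_F. \tag{2.2}$$
If $X$ has orthonormal columns, then $X[\![X^*A]\!]_p$ is at least as accurate as $XX^*[\![A]\!]_p$. Hence
$$\operatorname{err}\big(X[\![X^*A]\!]_p\big)\le\|(I-XX^*)[\![A]\!]_p\|_F. \tag{2.3}$$
The transposed versions of these standard inequalities also hold.

**Input class.** A *profile* is a sequence
$$\lambda_1\ge\dots\ge\lambda_p=1>\lambda_{p+1}\ge\dots\ge\lambda_N>0.$$
Set $\gamma=1-\lambda_{p+1}$ and fix $0<\delta\le\gamma/4$. Let $\mathcal A$ be the class of $n_r\times n_c$ matrices of rank $N$ with $|\sigma_j-\lambda_j|\le\delta\lambda_j$ for all $j\le N$. Every member satisfies
$$g\ge(1-\gamma/4)^2-(1-3\gamma/4)^2\ge\gamma/2. \tag{2.4}$$

The *optimal error* $\varepsilon(v,K,S)$ is the infimum of all $\epsilon$ for which some $(v,K,S)$-algorithm, with the given first view, achieves $\operatorname{err}(\hat A)\le\epsilon$ with probability at least $1/2$ on every $A\in\mathcal A$. The algorithm is allowed to know the profile.

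## 3. Standard methods and known lower bounds

Randomized subspace iteration is analyzed in [8, 10] and randomized block Krylov iteration in [14, 19, 20]. The versions in [2, 19] allow any number of views.

Several methods use a wide sketch on one side before moving to a narrower block. Examples are the truncated range sketch of [2, Sect. 6], Gu's two-stage iteration [8, Alg. 8.1], and the recent methods [4, 6] that run power iterations on a sketch. The starting step of our algorithm is of this type.

Lower bounds for adaptive matrix-vector algorithms are known for principal components [17], eigenvalue estimation [3], and low-rank approximation [1, 21]. Rounds of adaptivity are treated in [11, 17]. These works choose their own hard spectra and do not give the two kinds of product separate budgets. At the other extreme, relative-error approximation with no adjoint solves requires $n_c$ direct solves for square matrices [9, Thm. 5.1].

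We are not aware of earlier matching bounds that depend jointly on the spectrum, the number of views and both budgets.

## 4. Subspace iteration with a sampled surrogate

Let $Q$ be an orthonormal basis for an approximate row space of $A$, and put $E=A(I-QQ^*)$. Then $W=(AQ)(AQ)^*+EE^*$. The second term can be estimated with direct solves alone. For $\Omega=\operatorname{randn}(n_c,s)$ and $Y=A\Omega$, define
$$F=Y-(AQ)Q^*\Omega=E\Omega,\qquad \hat W=(AQ)(AQ)^*+\tfrac1sFF^*. \tag{4.1}$$
Combining deflation with sampling of the remainder is the idea behind Hutch++ [13].

An adjoint view followed by a direct view gives $WX$ for a block $X$ with orthonormal columns. We can then correct $\hat W$ on the range of $X$:
$$\hat W_X=W-\Pi(W-\hat W)\Pi,\qquad \Pi=I-XX^*. \tag{4.2}$$
This matrix is computable because $W-\Pi W\Pi$ is determined by $X$ and $WX$. It is the subspace projected approximate matrix of Shepard et al. [16]. Algorithm 1 takes its leading eigenvectors as the next block.

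---

**Algorithm 1.** Randomized approximation using a sampled surrogate.

**INPUT:** Matrix $A$, integers $k,s\ge p$ and $v\ge2$, and the kind of the first view.
**RETURNS:** An approximation $\hat A$ of rank at most $p$.

1. $\Omega=\operatorname{randn}(n_c,s)$.
2. If the first view is direct, use it to form $[Y,\Phi]=A[\Omega,\operatorname{randn}(n_c,k)]$. Let $U_0$ contain $p$ leading left singular vectors of $Y$, and set $X=\operatorname{orth}[\Phi,U_0]$.
3. If the first view is adjoint, set $\Phi=\operatorname{randn}(n_r,k)$ and $X=\operatorname{orth}(\Phi)$.
4. *(Adjoint view.)* Form $A^*X$. On the first visit, set $Q=\operatorname{orth}(A^*\Phi)$. If $v$ views have been used, return $X[\![X^*A]\!]_p$.
5. *(Direct view.)* Set $Z=\operatorname{orth}[Q,A^*X]$. Form $AZ$, and also $Y=A\Omega$ if it is not yet known. If $v$ views have been used, return $[\![AZ]\!]_pZ^*$.
6. Replace $X$ by $p$ orthonormal eigenvectors belonging to the largest eigenvalues of $\hat W_X$. Go to step 4.

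---

All solves within a view can run in parallel, and the spectrum is not an input. The first visits to steps 4 and 5 each use at most $k+p$ solves, apart from those for $Y$. Later visits use at most $p$, since $AQ$ is then known. The totals are at most
$$k+pv\ \text{ adjoint solves}\qquad\text{and}\qquad s+2k+pv\ \text{ direct solves}. \tag{4.3}$$

### 4.1. Accuracy of Algorithm 1

The algorithm commutes with scaling of $A$, so we may normalize the input. The following theorem is proved in Appendix A.

**Theorem 4.1 (Error of the surrogate scheme).** *There is an absolute constant $C_0$ with the following property. Let $\|A\|_F=1$ and $g>0$. Let $s\ge r\ge\max(p,2)$ and $k=2r+1\le\min(n_r,n_c)$, and put*
$$\tau=\sigma_{r+1}+\Big(\frac1r\sum_{j>r}\sigma_j^2\Big)^{1/2}.$$
*If $C_0^2\tau^2\sqrt{r/s}\le g$, then with probability at least $3/4$ the output of Algorithm 1 satisfies*
$$\operatorname{err}(\hat A)\le\frac{\sqrt p}{g^2}\left(\frac{C_0\tau}{\sqrt g}\right)^{v-1}\left(\frac rs\right)^{a/2}.$$

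## 5. A lower bound for any number of views

The lower bound has one spectrum-dependent factor for each adjoint view. It also records when the adjoint solves are made.

**Theorem 5.1 (Lower bound for any profile).** *Consider an algorithm with $v\ge2$ views that makes at most $S$ direct solves in total and at most $K_i$ adjoint solves during its first $i$ views, where $K_1\le\dots\le K_v$. Let $M$ and $d$ be integers with*
$$K_v+2p\le M\le N,\qquad d\ge\max\{2(S+p),\,16M/\delta^2\},$$
*and suppose that $n_r\ge N$ and $n_c\ge N+d$. For each adjoint view $i$, define*
$$f_i=\begin{cases}\lambda_M\big(1-(K_1+p)/M\big)^{1/2},& i=1,\\[3pt] \Big(\frac1d\sum_{j=K_i+2p}^M\lambda_j^4\Big)^{1/2},&1<i<v,\\[3pt] \Big(\frac1d\sum_{j=K_v+2p}^M\lambda_j^2\Big)^{1/2},& i=v.\end{cases}$$
*There is a random matrix $A$, whose distribution depends only on the profile, the dimensions, $M$ and $d$, such that with probability at least $3/4$,*
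$$A\in\mathcal A\qquad\text{and}\qquad\operatorname{err}(\hat A)\ge\sqrt\gamma\,e^{-11v}\prod_{i\ \mathrm{adjoint}}f_i .$$

Taking every $K_i=K$ gives a lower bound on $\varepsilon(v,K,S)$. Indeed, an algorithm that attained a smaller error with probability $1/2$ throughout $\mathcal A$ would give the displayed event probability at most $1/2$.

The proof, in Appendix B, uses a Gaussian matrix with graded rows. It follows the distances from the leading left and right singular vectors to the spans of the adjoint and direct queries, with the left distance suitably weighted. The main step shows that neither distance can be much smaller than the other. A view changes only one of them, so its progress is limited however its queries are chosen.

## 6. Application: choosing views and budgets

### 6.1. The optimal error

Theorems 4.1 and 5.1 combine to give the main result, which is proved in Appendix C.

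**Theorem 6.1 (Optimal error for decaying spectra).** *Suppose that $j^\alpha\lambda_j$ is nonincreasing for $p\le j\le N$, where $\alpha>1/2$. There is an integer $C$, depending only on $p,\alpha,\gamma,\delta$ and $\lambda_1$, such that if*
$$v\ge2,\qquad Cv\le K\le S,\qquad CK\le N\le n_r,\qquad N+CS\le n_c,$$
*then*
$$\lambda_{CK}^{\,v-1}\left(\frac KS\right)^{a/2}\ \le\ \varepsilon(v,K,S)\ \le\ \lambda_{\lceil K/C\rceil}^{\,v-1}\left(\frac KS\right)^{a/2}.$$
*Algorithm 1 attains the upper bound. The lower bound remains valid if $Cv\le K$ is replaced by $2p\le K$.*

The polynomial and exponential test spectra of [2] satisfy the gap and decay assumptions with $p=10$. Some condition on $n_c$ is unavoidable, because $n_c$ direct solves reveal $A$. If direct solves are the scarcer kind, the theorem applies to $A^*$.

The exponent of $S$ is optimal even without decay.

**Corollary 6.2.** *Fix any profile, $\delta$, $v\ge2$, and $K$ with $2\max(p,2)+1+pv\le K\le N-2p$. As $S\to\infty$ with $n_r\ge N$ and $n_c\ge N+3S$,*
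$$\varepsilon(v,K,S)=\Theta(S^{-a/2}),$$
*where the constants depend on the fixed quantities.*

*Proof.* For large $S$, apply Theorem 5.1 with $M=N$ and $d=3S$. For the upper bound, apply Theorem 4.1 with $r=\max(p,2)$ and $s=\lfloor S/2\rfloor$. Its hypothesis then holds uniformly on $\mathcal A$, and (4.3) is within the budgets. ∎

For the rest of this section, let $\lambda_j=(p/j)^\alpha$ for $j\ge p$, with $\alpha>1/2$. We assume that the budgets considered meet the applicable conditions of Theorem 6.1. The theorem then reads
$$\varepsilon(v,K,S)=\Theta(1)^v\,K^{-\alpha(v-1)}\,(K/S)^{a/2}. \tag{6.1}$$

### 6.2. Start with the matrix or its transpose?

For subspace iteration, the orientation affects the number of expensive solves only when $v$ is odd [2, Sect. 4.2.1]. For optimal algorithms, the parities are reversed. When $v$ is odd, both orientations have $a=(v-1)/2$, and their optimal errors agree up to $\Theta(1)^v$. When $v$ is even, starting with the plentiful kind of solve gains a factor $\sqrt{K/S}$, up to the same constants.

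### 6.3. Expensive adjoint solves

Suppose that an adjoint solve costs as much as $\kappa$ direct solves, for an integer $\kappa\ge1$, and that the total budget is $2\kappa K$. This pays for $K$ adjoint and $\kappa K$ direct solves. No algorithm can afford more than $2K$ of the former or $2\kappa K$ of the latter. By (6.1), the optimal error is
$$\Theta(1)^v\,K^{-\alpha(v-1)}\,\kappa^{-a/2}.$$

On this budget, the subspace and block Krylov algorithms of [2] make at most $2K$ adjoint and $4K$ direct solves. Their worst-case error is therefore at least $\Theta(1)^vK^{-\alpha(v-1)}$. For fixed $v$ and large $\kappa$, they miss the optimum by a factor of order at least $\kappa^{\lfloor v/2\rfloor/2}$.

### 6.4. Single-pass and simultaneous methods

The single-pass methods in [2, Sect. 6] run direct and adjoint solves at the same time. Consider $t$ such rounds, with direct batches $D_i$ and adjoint batches $T_i$ chosen from the results of earlier rounds. The batches can be reordered as
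$$T_1\mid D_1,D_2\mid T_2,T_3\mid D_3,D_4\mid\cdots .$$
This uses $t+1$ views in our model. The lower bound therefore applies with $v=t+1$ and $a=\lfloor t/2\rfloor$. In particular, the worst-case error of a single-pass method stays at least $\lambda_{CK}$ however wide its direct sketch is, as long as $N+CS\le n_c$.

### 6.5. Unlimited views

An algorithm with $K$ adjoint solves fits into $2K+1$ views. Apply the lower bound with $v=2K+1$ and the upper bound with $v=\lfloor K/C\rfloor$. For $K$ above a constant and $S\ge K$, the optimal error with no limit on views then satisfies
$$\log(1/\varepsilon)=\Theta(K\log S).$$

## 7. Conclusions

For large matrices with a gap at the target rank and regular decay faster than $j^{-1/2}$, we have determined the best error attainable with $v$ views, $K\ge Cv$ adjoint solves and $S\ge K$ direct solves. The answer is exact up to a constant factor in the singular value index. Surplus direct solves improve every direct-to-adjoint step by a factor of order $\sqrt{K/S}$, and no algorithm gains more.

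The constants have not been optimized, and no numerical experiments are reported. The cost ratio at which Algorithm 1 becomes preferable in practice remains to be measured. For slower decay, the exponent of $S$ is settled, but our bounds need not match in their dependence on $K$.

## Appendix A. Proof of Theorem 4.1

We use two published estimates. First, let $E_0$ be the residual after projecting $A$ onto the range of $A\operatorname{randn}(n_c,2r+1)$, where $r\ge2$ and $2r+1\le\min(n_r,n_c)$. Theorems 10.5 and 10.6 of [10], with target rank $r$ and oversampling $r+1$, give
$$\mathbb E\|E_0\|\le4\tau,\qquad\mathbb E\|E_0\|_F\le\sqrt{2r}\,\tau. \tag{A.1}$$

Secondly, put $\Xi=\Omega\Omega^*/s-I$. By the Gaussian sample covariance bound of [12], there is an absolute constant $C_1$ such that, for any fixed $H$,
$$\mathbb E\|H\Xi H^*\|\le C_1\left(\frac{\|H\|\,\|H\|_F}{\sqrt s}+\frac{\|H\|_F^2}{s}\right). \tag{A.2}$$
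A direct calculation with Gaussian fourth moments also gives, for fixed $H_1,H_2$,
$$\mathbb E\|H_1\Xi H_2^*\|_F^2=\frac{\|H_1\|_F^2\|H_2\|_F^2+\|H_1H_2^*\|_F^2}{s}\le\frac{2\|H_1\|_F^2\|H_2\|_F^2}{s}. \tag{A.3}$$

Let $X_0,\dots,X_q$ be the blocks used in the adjoint views, and define
$$\Pi_i=I-X_iX_i^*,\qquad\theta_i=\|\Pi_iU_p\|_F,\qquad\Delta=W-\hat W=-E\,\Xi E^*.$$
Since $\|A\|_F=1$, we have $\sigma_1\le1$ and $g\le1$.

**Lemma A.1 (Iteration and output).** *If $\|\Delta\|\le g/2$, then $\theta_i\le(2\|\Delta\|/g)\,\theta_{i-1}$ for $1\le i\le q$. Moreover, $\operatorname{err}(\hat A)\le\theta_q$ if the last view is adjoint, and $\operatorname{err}(\hat A)\le\|E\|\theta_q$ if it is direct.*

*Proof.* The first claim is a Davis–Kahan argument. Let $X_\perp$ and $\Lambda_\perp$ contain the eigenvectors and eigenvalues of $W-\Pi_{i-1}\Delta\Pi_{i-1}$ that are not selected for $X_i$. By Weyl's inequality, these eigenvalues are at most $\sigma_{p+1}^2+g/2=\sigma_p^2-g/2$. For $j\le p$,
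$$(\sigma_j^2I-\Lambda_\perp)X_\perp^*u_j=X_\perp^*\Pi_{i-1}\Delta\Pi_{i-1}u_j.$$
Hence $\|\Pi_iu_j\|\le(2\|\Delta\|/g)\|\Pi_{i-1}u_j\|$. Squaring and summing proves the first claim.

For a final adjoint view, use (2.3). For a final direct view, note that $X_q^*A(I-ZZ^*)=0$ and $A(I-ZZ^*)=E(I-ZZ^*)$. The transpose of (2.3) gives
$$\operatorname{err}(\hat A)\le\|U_p^*A(I-ZZ^*)\|_F=\|U_p^*\Pi_qE(I-ZZ^*)\|_F\le\|E\|\theta_q.\qquad∎$$

**Lemma A.2 (A direct first view).** *If the first view is direct and $E_0=(I-P_\Phi)A$, then*
$$\mathbb E[\theta_0\mid\Phi]\le\frac{4\|E_0\|_F}{g^2\sqrt s}.$$

*Proof.* Put $W_0=YY^*/s$ and $\Delta_0=W_0-W=A\Xi A^*$. Let $P=U_pU_p^*$, $P_0=U_0U_0^*$ and $\eta=\|(I-P_0)U_p\|_F$, so that $\|P-P_0\|_F=\sqrt2\,\eta$. Since $\operatorname{tr}(W_0P_0)\ge\operatorname{tr}(W_0P)$, inequality (2.1) gives
$$g\eta^2\le\operatorname{tr}\big(W(P-P_0)\big)\le\operatorname{tr}\big(\Delta_0(P_0-P)\big)\le\sqrt2\,\eta\|\Delta_0\|_F.$$
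Thus $\mathbb E\eta\le2/(g\sqrt s)$ by (A.3).

The range of $U_0$ is invariant under $W_0$ and lies in the range of $X_0$. Hence $\Pi_0W_0P_0=0$, and
$$\Pi_0WU_p=\Pi_0W(I-P_0)U_p-\Pi_0\Delta_0P_0U_p.$$
The left side has Frobenius norm at least $\sigma_p^2\theta_0\ge g\theta_0$. Since $\Pi_0A=\Pi_0E_0$, we obtain
$$g\theta_0\le\|E_0\|\eta+\|E_0\Xi A^*\|_F.$$
The matrices $\Omega$ and $\Phi$ are independent. By (A.3), the conditional mean of the right side is at most $(2/g+\sqrt2)\|E_0\|_F/\sqrt s$. The claim follows because $g\le1$. ∎

*Proof of Theorem 4.1.* If the first view is adjoint, put $E_0=E$. Then (A.1) holds by applying it to $A^*$. If the first view is direct, take $E_0$ from Lemma A.2. Then (A.1) holds as stated, and $E=E_0(I-QQ^*)$ because $\Phi^*A(I-QQ^*)=0$. In both cases $E$ and $E_0$ are independent of $\Omega$, and both norms of $E$ are bounded by those of $E_0$.

Apply Markov's inequality, with failure probability $1/16$ each time, to the two bounds in (A.1) and, conditionally on $\Phi$, to (A.2) and Lemma A.2. Since $r\le s$, there is an absolute constant $C_0$ such that, with probability at least $3/4$,
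$$\|E\|\le C_0\tau,\qquad 2\|\Delta\|\le C_0^2\tau^2\sqrt{r/s}\le g,$$
and, if the first view is direct,
$$\theta_0\le C_0\,\tau\sqrt{r/s}\,/g^2.$$
If the first view is adjoint, we use $\theta_0\le\sqrt p$ instead.

Let $\iota$ and $\iota'$ be the indicators that the first and the last view, respectively, are direct. Then $v-1=\iota+2q+\iota'$ and $a=\iota+q$. Lemma A.1 gives
$$\operatorname{err}(\hat A)\le\theta_0\,(2\|\Delta\|/g)^q\,\|E\|^{\iota'}.$$
Substituting the preceding bounds proves the theorem. ∎

## Appendix B. Proof of Theorem 5.1

The first two lemmas use standard conditioning and rotation arguments for adaptive queries; see [3, 17, 18]. The third is the main step. Its device of removing one row and using the randomness of that row comes from random matrix theory; see, for example, [15].

Throughout, $B$ is an $m\times d$ matrix, and $u,w$ are its leading left and right singular vectors.

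**Lemma B.1 (Conditional distribution).** *Let $B=\Sigma^{1/2}G$, where $\Sigma$ is fixed and positive definite and $G=\operatorname{randn}(m,d)$. After a fixed number of adaptive solves, let $L$ and $R$ be the spans of the adjoint and direct queries. Given the queries and answers, $B$ is distributed as $\bar B+\Sigma_L^{1/2}G'\Sigma_R^{1/2}$, where $\bar B$ is fixed, $G'$ is standard Gaussian, and*
$$\Sigma_L=\Sigma^{1/2}(I-P_{\Sigma^{1/2}L})\Sigma^{1/2},\qquad\Sigma_R=I-P_R.$$

*Proof.* Regard $G$ as a vector in $\mathbb R^{md}$. Each solve reveals its orthogonal projection onto a subspace determined by earlier answers. By induction, the component orthogonal to all these subspaces remains standard Gaussian on their orthogonal complement. That component is $(I-P_{\Sigma^{1/2}L})G(I-P_R)$. Multiplying it by $\Sigma^{1/2}$ gives the stated covariance. ∎

**Lemma B.2 (An adjoint first view).** *Suppose that the distribution of $B$ is invariant under left multiplication by orthogonal matrices, and that $\sigma_1(B)$ is almost surely simple. Let $L$ be spanned by at most $K<m$ adaptive adjoint queries, made before any direct query. There is a random variable $\ell\ge0$ with $\mathbb E\ell\le2$ such that*
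$$\operatorname{dist}(u,L)\ge e^{-\ell}\sqrt{1-K/m}.$$

*Proof.* We may assume that there are exactly $K$ orthonormal queries. Starting from $T_0=I$, construct orthogonal matrices $T_t$ whose first $t$ columns are the first $t$ queries. We can take $T_{t+1}=T_t\operatorname{diag}(I_t,T')$, where $T'$ depends only on the first $t$ rows of $T_t^*B$.

Suppose that $T_t^*B$ is distributed as $B$. Given its first $t$ rows, its other rows are then invariant in distribution under left orthogonal transformations. Hence $T_{t+1}^*B$ is also distributed as $B$.

It follows that $\operatorname{dist}(u,L)$ is distributed as the norm of the last $h=m-K$ coordinates of $z/\|z\|$, for a standard Gaussian $z\in\mathbb R^m$. By the arithmetic–geometric mean inequality, this norm is at least
$$\sqrt{h/m}\,\exp\Big(-\frac1h\sum_{i>K}\log^+\frac1{|z_i|}-\log^+\frac{\|z\|}{\sqrt m}\Big).$$
Each of the two subtracted terms has mean at most $1$, since $\mathbb P(|z_i|\le t)\le t$ and $\mathbb E\|z\|\le\sqrt m$. Take $\ell=\log^+\big(\sqrt{h/m}/\operatorname{dist}(u,L)\big)$. ∎

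Call $B$ *separated* if $\sigma_1(B)\le5/4$ and $\sigma_1(B)^2-\sigma_2(B)^2\ge\gamma/2$.

**Lemma B.3 (Balance of the left and right errors).** *Let $B=\bar B+\Sigma_L^{1/2}G\,\Sigma_R^{1/2}$, where $G$ is standard Gaussian, $\bar B$ is fixed, and $\Sigma_L,\Sigma_R$ are fixed nonzero positive semidefinite matrices with $\|\Sigma_L\|\|\Sigma_R\|\le\gamma/4$. There are random variables $\ell,\ell'\ge0$, each with mean at most $2$, such that whenever $B$ is separated,*
$$\|u\|_{\Sigma_L}\ge e^{-\ell}\,\|\Sigma_L\|_F\,\|w\|_{\Sigma_R}, \tag{B.1}$$
$$\operatorname{dist}(u,\ker\Sigma_L)\ge e^{-\ell'}\,(\operatorname{tr}\Sigma_L)^{1/2}\,\|w\|_{\Sigma_R}. \tag{B.2}$$

*Proof.* Write $\Sigma_L=\sum_j\beta_j^2b_jb_j^*$ with $\beta_j>0$ and orthonormal $b_j$. Put $t_j=|b_j^*u|$. Let $w_j$ be a measurably chosen leading right singular vector of $B_j=(I-b_jb_j^*)B$, and let $\varphi_j$ be the acute angle between $w_j$ and $w$.

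*Removing one row.* In this proof, $\sigma_1$ and $\sigma_2$ refer to $B$. We have
$$\|B_jw_j\|^2\ge\|B_jw\|^2=\sigma_1^2(1-t_j^2)$$
and
$$\|B_jw_j\|^2+|b_j^*Bw_j|^2=\|Bw_j\|^2\le\sigma_1^2-(\sigma_1^2-\sigma_2^2)\sin^2\varphi_j.$$
Subtracting gives $|b_j^*Bw_j|^2+(\sigma_1^2-\sigma_2^2)\sin^2\varphi_j\le\sigma_1^2t_j^2$. For separated $B$, this implies
$$|b_j^*Bw_j|\le\tfrac54t_j,\qquad\min_\pm\|w\pm w_j\|\le\sqrt2\sin\varphi_j\le\frac{5t_j}{2\sqrt\gamma}. \tag{B.3}$$

*Using the removed row.* Since $b_j$ is an eigenvector of $\Sigma_L$, the row $b_j^*B$ is independent of $B_j$. If $\|w_j\|_{\Sigma_R}>0$, then, given $B_j$,
$$\zeta_j=\frac{b_j^*Bw_j}{\beta_j\|w_j\|_{\Sigma_R}}$$
is Gaussian with variance $1$. Otherwise set $\zeta_j=\infty$. In either case $\mathbb P(|\zeta_j|\le t)\le t$ for all $t>0$. Define $\ell_j=\log\big(\tfrac54(1+|\zeta_j|^{-1})\big)\ge0$. Then
$$\mathbb E\ell_j\le\log\tfrac54+\int_0^\infty\min\Big\{1,\frac1{e^t-1}\Big\}\,dt=\log5<2.$$
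No conditioning on separation is used in this estimate.

For separated $B$, the triangle inequality, (B.3), and $\beta_j\|\Sigma_R\|^{1/2}\le\sqrt\gamma/2$ give
$$\beta_j\|w\|_{\Sigma_R}\le\beta_j\|w_j\|_{\Sigma_R}+\frac{\sqrt\gamma}2\cdot\frac{5t_j}{2\sqrt\gamma}\le\frac54\Big(\frac1{|\zeta_j|}+1\Big)t_j=e^{\ell_j}t_j.$$

*Summing over the rows.* With weights $\pi_j=\beta_j^4/\|\Sigma_L\|_F^2$, convexity of the exponential yields
$$\|u\|_{\Sigma_L}^2=\sum_j\beta_j^2t_j^2\ge\|w\|_{\Sigma_R}^2\sum_j\beta_j^4e^{-2\ell_j}\ge\|w\|_{\Sigma_R}^2\,\|\Sigma_L\|_F^2\,e^{-2\sum_j\pi_j\ell_j}.$$
This is (B.1) with $\ell=\sum_j\pi_j\ell_j$. For (B.2), apply the same argument to $\operatorname{dist}(u,\ker\Sigma_L)^2=\sum_jt_j^2$, with weights $\beta_j^2/\operatorname{tr}\Sigma_L$. ∎

*Proof of Theorem 5.1.* By conditioning on its seed, we may take the algorithm to be deterministic.

*The input.* Let $m=M-p+1$. Draw a Haar orthogonal $m\times m$ matrix $O$ and an independent $G=\operatorname{randn}(m,d)$, and set
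$$\Sigma=\tfrac1d\,O\operatorname{diag}(\lambda_p^2,\dots,\lambda_M^2)\,O^*,\qquad B=\Sigma^{1/2}G.$$
Let $D$ be the diagonal matrix of the other $N-m$ entries of the profile. Let $A$ be $\operatorname{diag}(B,D)$, padded with zeros. Since $D$ is known, a solve with $A$ or $A^*$ is equivalent to one with $B$ or $B^*$ on the corresponding coordinates.

By [7, Thm. II.13], all singular values of $G$ lie within $\sqrt m+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$. Since $\delta\sqrt d\ge\sqrt m+3$, the event $\mathcal G$ that all singular values of $G/\sqrt d$ lie in $[1-\delta,1+\delta]$ has probability at least $0.97$.

On $\mathcal G$, each $\sigma_j(B)$ is within a factor $1\pm\delta$ of $\lambda_{p+j-1}$. Hence $A\in\mathcal A$, and $B$ is separated by the calculation in (2.4). The vectors $u$ and $w$, padded with zeros, are then among the $p$ leading singular vectors of $A$.

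*The output.* If the last view is adjoint, append to it at most $p$ queries spanning the range of $\hat A$. If it is direct, append at most $p$ queries spanning the row space of $\hat A$. Pad all views with zero queries so that they end at fixed times.

Let $L_i\subset\mathbb R^m$ and $R_i\subset\mathbb R^d$ be the query spans after view $i$. Then $\dim L_i\le K_i+p$ and $\dim R_i\le d/2$. On $\mathcal G$, (2.2) and (2.4) give
$$\operatorname{err}(\hat A)\ge\sqrt{\gamma/2}\cdot\begin{cases}\operatorname{dist}(u,L_v)&\text{if view $v$ is adjoint,}\\ \operatorname{dist}(w,R_v)&\text{if view $v$ is direct.}\end{cases} \tag{B.4}$$

*One inequality for each view.* With $L_0=\{0\}$, define
$$x_i=\sqrt d\,\|u\|_{\Sigma_{L_i}}=\sqrt d\,\operatorname{dist}(\Sigma^{1/2}u,\Sigma^{1/2}L_i),\qquad y_i=\operatorname{dist}(w,R_i).$$
A direct view leaves $x$ unchanged, and an adjoint view leaves $y$ unchanged.

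Condition on $O$ and on the queries and answers through view $i$. Lemma B.1 applies, and so does Lemma B.3, because $\|\Sigma_{L_i}\|\|\Sigma_{R_i}\|\le1/d\le\gamma/4$. We have $\|\Sigma_{R_i}\|_F\ge\sqrt{d/2}$ and $\ker\Sigma_{L_i}=L_i$. Also, $\Sigma-\Sigma_{L_i}$ has rank at most $K_i+p$. By interlacing, the leading eigenvalues of $\Sigma_{L_i}$ are at least
$$\lambda_{K_i+2p}^2/d,\ \dots,\ \lambda_M^2/d.$$

We obtain random variables $\ell_{(i)}\ge0$ with $\mathbb E\ell_{(i)}\le2$ such that the following hold on $\mathcal G$.

- If view $i$ is direct, (B.1) applied to $B^*$ gives $y_i\ge e^{-\ell_{(i)}}x_{i-1}/\sqrt2$.
- If view $i$ is adjoint and $1<i<v$, (B.1) gives $x_i\ge e^{-\ell_{(i)}}f_i\,y_{i-1}$.
- If view $v$ is adjoint, (B.2) gives $\operatorname{dist}(u,L_v)\ge e^{-\ell_{(v)}}f_v\,y_{v-1}$.
- If view $1$ is adjoint, we use Lemma B.2 instead, without conditioning on $O$. It gives $x_1\ge\lambda_M\operatorname{dist}(u,L_1)\ge e^{-\ell_{(1)}}f_1$, since $K_1/m\le(K_1+p)/M$.

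If view $1$ is direct, the identity $\sigma_1(B)=\|G^*\Sigma^{1/2}u\|$ shows that $x_0\ge(1-\delta)/(1+\delta)\ge3/5$ on $\mathcal G$.

*Multiplying the inequalities.* By Markov's inequality, $\sum_{i=1}^v\ell_{(i)}\le10v$ with probability at least $0.8$. This requires no independence between views. Together with $\mathcal G$, the event has probability at least $0.77$. On it, (B.4) gives
$$\operatorname{err}(\hat A)\ge\sqrt{\gamma/2}\cdot\tfrac35\cdot2^{-v/2}e^{-10v}\prod_{i\ \mathrm{adjoint}}f_i\ \ge\ \sqrt\gamma\,e^{-11v}\prod_{i\ \mathrm{adjoint}}f_i,$$
where the last step uses $v\ge2$. ∎

## Appendix C. Proof of Theorem 6.1

The positive constants $c_1,c_2,c_3$ below depend only on $p,\alpha,\gamma,\delta$ and $\lambda_1$. The decay assumption states that
$$\lambda_j\le(i/j)^\alpha\lambda_i\qquad(p\le i\le j\le N). \tag{C.1}$$

*Lower bound.* Assume $2p\le K\le S$. Apply Theorem 5.1 with $K_i=K$, $M=3K$ and $d=\lceil48S/\delta^2\rceil$. Its dimension conditions hold for large $C$.

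Each sum defining an $f_i$ has at least $K$ terms. In the three cases of Theorem 5.1, $f_i$ is therefore at least
$$\lambda_{3K}/\sqrt2,\qquad\lambda_{3K}^2\sqrt{K/d},\qquad\lambda_{3K}\sqrt{K/d},$$
respectively. The exponent of $\lambda_{3K}$ is the number of views adjacent to the adjoint view in question, so these exponents sum to $v-1$. The factor $\sqrt{K/d}$ occurs $a$ times. Since $a\le v-1$ and $v\le2(v-1)$,
$$\varepsilon(v,K,S)\ge(c_1\lambda_{3K})^{v-1}(K/S)^{a/2}.$$
For large $C$, (C.1) gives $\lambda_{CK}\le(3/C)^\alpha\lambda_{3K}\le c_1\lambda_{3K}$.

*Upper bound.* Run Algorithm 1 with $r=\lfloor K/16\rfloor$, $k=2r+1$ and $s=\lfloor S/2\rfloor$. If $K\ge Cv$ with $C$ large, then $2k+pv\le K/2$, so (4.3) is within the budgets. Also $\max(p,2)\le r\le s$ and $r/s\le K/S$.

By (C.1), $\sum_{j>i}\lambda_j^2\le i\lambda_i^2/(2\alpha-1)$ for $i\ge p$. Hence $\|A\|_F$ is bounded above and below by constants on $\mathcal A$. After normalization, $g$ is bounded below by a constant, and $\tau\le c_2\lambda_r\le c_2(p/r)^\alpha$. The hypothesis of Theorem 4.1 therefore holds for large $C$, and
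$$\varepsilon(v,K,S)\le(c_3\lambda_r)^{v-1}(K/S)^{a/2}.$$
Finally, let $i=\max(p,\lceil K/C\rceil)$. Since $K\ge2C$, the ratio $i/r$ tends to zero uniformly as $C$ grows. For large $C$, (C.1) gives $c_3\lambda_r\le\lambda_i\le\lambda_{\lceil K/C\rceil}$. ∎

## References

[1] A. Bakshi and S. Narayanan, *Krylov methods are (nearly) optimal for low-rank approximation*, arXiv:2304.03191, 2023.

[2] E. K. Bjarkason, *Pass-efficient randomized algorithms for low-rank matrix approximation using any number of views*, arXiv:1804.07531, 2018.

[3] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, COLT, 2020.

[4] C. Chang and Y. Yang, *Improving sketching algorithms for low-rank matrix approximation via sketch-power iterations*, arXiv:2603.26298, 2026.

[5] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel, *A new angle on matrix-vector complexity*, arXiv:2611.31955, 2026.

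[6] S. Chenakkod and M. Dereziński, *Accelerating power method with fast sketching for stronger low-rank approximation*, arXiv:2605.09755, 2026.

[7] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, pp. 317–366.

[8] M. Gu, *Subspace iteration randomization and singular value problems*, SIAM J. Sci. Comput., 37 (2015); arXiv:1408.2208.

[9] D. Halikias, M. E. Hochstenbach, and A. Townsend, *Transpose-free linear algebra*, arXiv:2606.01335, 2026.

[10] N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev., 53 (2011), pp. 217–288.

[11] P. Kacham and D. P. Woodruff, *Lower bounds on adaptive sensing for matrix recovery*, arXiv:2311.17281, 2023.

[12] V. Koltchinskii and K. Lounici, *Concentration inequalities and moment bounds for sample covariance operators*, Bernoulli, 23 (2017), pp. 110–133.

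[13] R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff, *Hutch++: Optimal stochastic trace estimation*, SOSA, 2021.

[14] C. Musco and C. Musco, *Randomized block Krylov methods for stronger and faster approximate singular value decomposition*, NeurIPS, 2015.

[15] M. Rudelson and R. Vershynin, *The Littlewood–Offord problem and invertibility of random matrices*, Adv. Math., 218 (2008), pp. 600–633.

[16] R. Shepard, A. F. Wagner, J. L. Tilson, and M. Minkoff, *The subspace projected approximate matrix (SPAM) modification of the Davidson method*, J. Comput. Phys., 172 (2001), pp. 472–514.

[17] M. Simchowitz, A. El Alaoui, and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, STOC, 2018.

[18] X. Sun, D. P. Woodruff, G. Yang, and J. Zhang, *Querying a matrix through matrix-vector products*, ICALP, 2019.

[19] J. A. Tropp and R. J. Webber, *Randomized algorithms for low-rank matrix approximation: Design, analysis, and applications*, arXiv:2306.12418, 2023.

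[20] Q. Yuan, M. Gu, and B. Li, *Superlinear convergence of randomized block Lanczos algorithm*, arXiv:1808.06287, 2018.

[21] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin, *Matrix-vector complexity of low-rank approximation*, arXiv:2609.35840, 2026.
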